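# The Instance-Optimal Cost of Replicable Distribution Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dewasurendra proved that ρ-replicable estimation of a distribution on $k$ symbols, to expected total-variation error α, needs $\Omega(k^2/(\alpha^2\rho^2))$ samples in the worst case when α and ρ are small. We determine the cost around every distribution and for every $\rho\in(0,1)$, up to universal constants. It is governed by a truncated $\ell_{1/3}$ quasi-norm, and one estimator attains it at all distributions simultaneously. The result also covers sequential sampling. For small α and $\rho\le 1/2$, the worst-case complexities are

$$\Theta\left(\frac{k^2}{\alpha^2\rho^2}\right)\ \text{ with a fixed sample size,}\qquad \Theta\left(\frac{k^2}{\alpha^2\rho}\right)\ \text{ in expectation.}$$

The first formula closes the logarithmic gap left by the earlier bounds. We also find the alphabet dependence for all fixed $\alpha,\rho\in(0,1)$. It is $k^2$ when $\alpha+\rho<1$, $k^{4/3}$ when $\alpha+\rho=1$, and $k$ when $\alpha+\rho>1$. The lower bounds come from integration by parts, with a separate scale in each coordinate. The upper bound combines nonuniform rounding with an amplification procedure that loses no logarithms.

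## 1 Introduction

A replicable analysis can be checked by running it again on new data with the original random seed and comparing the outputs. In the definition of Impagliazzo et al. (2022), an estimator $A$ is ρ-replicable if

$$\Pr_{r,S,S'}\{A(S;r)=A(S';r)\}\ge 1-\rho \tag{1}$$

under every distribution $p$. Here $S$ and $S'$ are independent i.i.d. samples from $p$, and the seed $r$ is common to both runs.

Our task is to estimate a distribution $p$ on $[k]$. The *risk* of $A$ at $p$ is $\mathbb E\,d_{\rm TV}(A(S;r),p)$. Let $m^*(k,\alpha,\rho)$ be the least sample size $m\ge2$ at which some ρ-replicable estimator has risk at most α everywhere. For large $k$ and sufficiently small α and ρ, it is known that

$$c\,\frac{k^2}{\alpha^2\rho^2}\le m^*(k,\alpha,\rho)\le C\,\frac{k^2\log(1/\rho)}{\alpha^2\rho^2}. \tag{2}$$

The upper bound is due to Bun et al. (2023). The lower bound is the main theorem of Dewasurendra (2026), who asked whether the logarithm is needed and noted that sequential procedures fall outside his result. The bounds (2) also do not say which distributions are expensive.

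We answer these questions with one formula. Sort the probabilities as $p_{(1)}\ge\dots\ge p_{(k)}$ and define

$$D_m(p)=\sum_{i\ge2}\min\Big\{p_{(i)},\sqrt{p_{(i)}/m}\Big\},\qquad R_n(p)=\min_{1\le j\le k}\bigg\{\frac1{\sqrt n}\Big(\sum_{i=2}^{j}p_{(i)}^{1/3}\Big)^{3/2}+\sum_{i>j}p_{(i)}\bigg\}. \tag{3}$$

The first quantity is the usual sampling error. The second will be the cost of replicability.

We allow the estimator to decide when to stop from its seed and the data read so far. It has *budget* $(m,M)$ if it reads at most $m$ samples in expectation and never more than $M$. Here $2\le m\le M$, and $M$ may be infinite. The fixed-sample model is the case $M=m$. Define the effective sample size

$$n=\min\Big\{M\rho^2,\ \frac{m\rho}{1-\rho}\Big\}, \tag{4}$$

which equals $m\rho^2$ when $M=m$. Let $\mathcal N(p)$ be the set of distributions $q$ with $|q_i-p_i|\le p_i/2$ for all $i$.

**Theorem 1 (Main result).** *There are universal constants $c,C>0$ with the following property. Take any $k\ge2$, $0<\rho<1$, and budget $(m,M)$, and define $n$ by (4).*

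1. *For every $p$, any estimator that satisfies (1) and the budget on $\mathcal N(p)$ has risk at least*
$$c\,\big[D_m(p)+(1-\rho)R_n(p)\big]$$
*at some point of $\mathcal N(p)$.*
2. *If $n\ge C$, a single ρ-replicable estimator with budget $(m,M)$ has risk at most*
$$C\,\big[D_m(p)+(1-\rho)R_n(p)\big]$$
*at every $p$.*

The estimator in part 1 may know $p$, while the estimator in part 2 knows nothing about it. With a fixed sample size and $\rho\le1/2$, the rate is simply $R_{m\rho^2}(p)$. Part 1 at the uniform distribution recovers the lower bound in (2), and part 2 removes the logarithm from the upper bound. Taking $M=\infty$ gives the expected sample complexity $\Theta(k^2/(\alpha^2\rho))$. Corollary 7 states both rates for general ρ.

Our second theorem determines how far the smallness assumptions in (2) can be relaxed.

**Theorem 2 (Alphabet dependence).** *For fixed $\alpha,\rho\in(0,1)$ and $k\to\infty$,*

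$$m^*(k,\alpha,\rho)=\begin{cases}\Theta(k^2)&\text{if }\alpha+\rho<1,\\ \Theta(k^{4/3})&\text{if }\alpha+\rho=1,\\ \Theta(k)&\text{if }\alpha+\rho>1,\end{cases}$$

*with constants depending on α and ρ. Moreover, if $\delta>0$, $\alpha+\rho\le1-\delta$, and $k\ge14/\delta$, then $m^*\ge c\,\delta^6k^2/(\alpha^2\rho^2)$ for a universal $c>0$.*

**Why the partition argument is not enough.** The lower bound in (2) is proved by isoperimetry on a torus whose coordinates all have the same scale. Around a general $p$, the scales differ and must be optimized. That proof also uses only the cells on which one output has probability above $3/4$. Such cells need not exist when ρ is large. For the upper bound, the optimal scales depend on the unknown distribution, so the two runs must agree on the scales as well as on the estimate.

**Our approach.** For a fixed seed, the probability of each output is a smooth function of the data distribution. We integrate functions of this probability against a vector field whose divergence is large wherever the loss is small. The Cramér–Rao inequality bounds the resulting gradient term. In effect, resolving $p_i$ to precision $s_i$ uses $p_i/s_i^2$ of the effective sample size. Minimizing $\sum_i s_i$ leads to $s_i\propto p_i^{1/3}$, which explains (3). The estimator reaches these precisions by rounding $p_i^{2/3}$ on a uniform grid. It then averages fourth roots of its output probabilities over independent batches, and stops once a shared random choice has a safe margin.

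**Relation to other instance-wise rates.** Identity testing is governed by a truncated $\ell_{2/3}$ quasi-norm (Valiant and Valiant, 2017), and ordinary estimation by the $\ell_{1/2}$ quasi-norm (Cohen et al., 2020). Theorem 1 shows that replicability changes the exponent to $1/3$. This can alter the convergence rate even at constant ρ. If $p_i\propto i^{-s}$ with fixed $2<s<3$ and $k\ge m$, then (3) gives $D_m\asymp m^{-1/2}$ but $R_m\asymp m^{-(s-1)/(s+1)}$.

## 2 Related work

The closest work is Dewasurendra (2026), which adapts the partition method of Hopkins et al. (2024) to expected loss. We keep his device of fixing the seed and charging each output its average loss. Feldman et al. (2026) derive replicability lower bounds from memorization, including $\Omega(d/(\alpha^2\rho\log(1/\rho)))$ for $d$ Bernoulli means under average error. These are worst-case results. Our derivative bound extends the one in the coin lower bound of Impagliazzo et al. (2022). Integration by parts against a prior is familiar from the van Trees inequality (Gill and Levit, 1995) and from fingerprinting arguments in privacy.

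Impagliazzo et al. (2022) amplify replicability with overhead $1/\rho^2$, up to logarithms. Hopkins et al. (2024) showed that sequential sampling can reduce the expected overhead to about $1/\rho$. Our amplification uses correlated sampling by shared rejection (Kleinberg and Tardos, 2002; Holenstein, 2007). Our squared-cosine rounding weights follow Kindler et al. (2008). Zhang (2026) combines Hellinger stability with shared sampling to obtain a logarithm-free rate for realizable classification. Taken alone, our worst-case fixed-sample upper bound is close in technique to these works. The additional content of part 2 of Theorem 1 is adaptation to every $p$ under both budgets.

Multiplicative neighborhoods serve as the benchmark for instance-optimal private estimation in Feldman et al. (2024). We know of no earlier instance-optimal rate for replicable distribution estimation, and of no earlier result at the threshold $\alpha+\rho=1$.

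## 3 Preliminaries

The set of distributions on $[k]$ is $\Delta_k$. The letters $c,C$ denote positive universal constants that may change from line to line.

Both quantities in (3) are nonincreasing in the subscript. Multiplying the subscript by $a\ge1$ reduces them by at most a factor $\sqrt a$. Also $D_n\le R_n$, because $\sum p_i^{1/2}\le(\sum p_i^{1/3})^{3/2}$ over any index set. Hölder's inequality gives, for $1\le j\le k$,

$$D_m(p)\le\sqrt{k/m},\qquad R_n(p)\le \frac j{\sqrt n}+\sum_{i>j}p_{(i)}. \tag{5}$$

If $p_{(1)}\le1/K$ with $K\ge2$, then

$$D_m(p)\ge\tfrac12\min\{1,\sqrt{K/m}\},\qquad R_n(p)\ge\tfrac18\min\{1,K/\sqrt n\}. \tag{6}$$

Indeed, $\sum_{i\ge2}p_{(i)}\ge1/2$, while $p_i^{1/2}\ge K^{1/2}p_i$ and $p_i^{1/3}\ge K^{2/3}p_i$. For each $j$, one of the two index ranges defining $R_n$ carries mass at least $1/4$.

The empirical distribution $x$ of $N$ samples satisfies

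$$\mathbb E\,d_{\rm TV}(x,p)\le2D_N(p). \tag{7}$$

This follows from $d_{\rm TV}(x,p)\le\sum_{i\ne a}|x_i-p_i|$, valid for any $a$, and $\mathbb E|x_i-p_i|\le\min\{2p_i,\sqrt{p_i/N}\}$.

Suppose $q$ moves smoothly, with fixed support and velocity $\dot q$. Its Fisher information is $I=\sum_i\dot q_i^2/q_i$. The score of $N$ samples has mean zero and variance $NI$. If $h_y$ are the probabilities of disjoint events under $q^N$, Cauchy–Schwarz therefore gives

$$|\dot h_y|\le\sqrt{NI\,h_y(1-h_y)},\qquad \sum_y|\dot h_y|\le\sqrt{NI}. \tag{8}$$

Both halves of the proof use a second description of $R_n$. For $\tau>0$, put

$$g_\tau(t)=\min\{t,\tau^{2/3}t^{1/3}\},\qquad G_\tau(p)=\sum_{i\ge2}g_\tau(p_{(i)}).$$

The function $g_\tau$ is increasing, concave, and subadditive. For $a\ge1$ we have $g_\tau\le g_{a\tau}\le a^{2/3}g_\tau$.

**Lemma 3 (Balanced scale).** *If $n>0$ and $p$ is not a point mass, there is a unique $\tau=\tau_n(p)>0$ with $G_\tau(p)=n\tau^2$. For every partition $[k]=\{a\}\sqcup\Lambda\sqcup\Lambda'$,*

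$$R_n(p)\le G_\tau(p)\le\frac32\bigg[\frac1{\sqrt n}\Big(\sum_{i\in\Lambda}p_i^{1/3}\Big)^{3/2}+\sum_{i\in\Lambda'}p_i\bigg]. \tag{9}$$

*Proof.* The ratio $G_\tau(p)/\tau^2$ decreases continuously and strictly from $\infty$ to $0$. Write $G=n\tau^2$ at the solution, and let $Z$ and $Z'$ be the two sums in (9). The weighted arithmetic–geometric mean inequality gives

$$G\le\tau^{2/3}Z+Z'=G^{1/3}\big(Z^{3/2}/\sqrt n\big)^{2/3}+Z'\le\tfrac13G+\tfrac23Z^{3/2}/\sqrt n+Z'.$$

This proves the upper bound. For the lower bound, let $a$ be a largest atom and let Λ contain the other atoms above τ. Then $G=\tau^{2/3}Z+Z'$ and $Z^{3/2}/\sqrt n=(\tau^{2/3}Z)^{3/2}/\sqrt G\le\tau^{2/3}Z$. ∎

## 4 An agreement-to-loss principle

An *$N$-sample rule* takes a seed and $N$ samples, and either returns a point of $\Delta_k$ or abstains. For each seed $r$, its set $\mathcal Y_r\subset\Delta_k$ of possible outputs is finite. For $y\in\mathcal Y_r$ and a data distribution $q$, write

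$$h=\Pr_{S\sim q^N}\{\text{the output with seed }r\text{ is }y\},\qquad H=h(1-h),\qquad \ell=d_{\rm TV}(y,q).$$

Given a prior on $q$, let

$$\langle f\rangle=\mathbb E_r\,\mathbb E_q\sum_{y\in\mathcal Y_r}f.$$

Thus $\langle h\rangle\le1$ is the probability of answering, and $\langle h\ell\rangle$ is the average risk with abstentions counted as zero. The probability that two runs return the same point is $\langle h^2\rangle$.

The *box prior at $p$* is defined as follows. Relabel the symbols so that $p_1\ge p_2\ge\cdots$, breaking ties in any way. For each $j\le k/2$ with $w_j:=p_{2j}>0$, independently draw $\theta_j$ uniformly from $[-w_j/2,w_j/2]$, and set

$$q_{2j-1}=p_{2j-1}-\theta_j,\qquad q_{2j}=p_{2j}+\theta_j.$$

The other coordinates are unchanged, so $q\in\mathcal N(p)$. The Fisher information in direction $V=(v_j)$ satisfies

$$I(V)\le4\sum_j v_j^2/w_j. \tag{10}$$

**Proposition 4 (Agreement to loss).** *Under the box prior at $p$, every $N$-sample rule satisfies the following, where $u$ denotes either $h$ or $H$.*

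1. $\langle u\ell\rangle\ge c\,\langle u\rangle^2D_N(p)$.
2. $\langle u\ell\rangle\ge c\,\langle u^{3/2}\rangle R_N(p)$.
3. *If $\langle h^2\rangle\ge1-\varepsilon$ with $0<\varepsilon\le3/4$, then $\langle h\ell\rangle\ge c\,R_{N\varepsilon^2}(p)$.*

*Proof.* All three claims are trivial for a point mass, so assume $p$ is not one. We first construct the vector field. Fix an output $y$ and scales $0<s_j\le w_j$. The triangle inequality within each pair gives $\ell\ge\sum_j|\theta_j-a_j|$, where

$$a_j=\tfrac12(p_{2j-1}-y_{2j-1}+y_{2j}-p_{2j}).$$

Divide $[-w_j/2,w_j/2]$ into equal intervals of length between $s_j/2$ and $s_j$. On each interval, let $v_j$ vanish at both endpoints and satisfy

$$v_j'(t)=\big(\text{mean of }|\cdot-a_j|\text{ on the interval}\big)-|t-a_j|.$$

The mean is at least a quarter of the interval length, hence at least $s_j/8$. Since $v_j'$ is 1-Lipschitz on each interval, $|v_j|\le s_j^2/8$.

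The field $V=(v_j(\theta_j))_j$ is Lipschitz, has no flux through the boundary of the box, and has divergence at least $\frac18\sum_js_j-\ell$. Integration by parts shows that every Lipschitz $f\ge0$ satisfies

$$\frac18\Big(\sum_js_j\Big)\mathbb E_\theta f\le\mathbb E_\theta[f\ell]+\mathbb E_\theta|V\cdot\nabla f|. \tag{11}$$

We apply (11) to each seed and output, sum over outputs, and average over seeds. Every directional derivative of $H$ is at most that of $h$ in absolute value.

*Claim 1.* Put $e_j=\min\{w_j,\sqrt{w_j/N}\}$. Since $p_{2j}\ge p_{2j+1}$, we have $\sum_je_j\ge D_N(p)/2$. By (8) and (10), $\sum_y|\partial_ju|\le2\sqrt{N/w_j}\le2/e_j$. Taking $f=u$ and $s_j=\lambda e_j$ in (11) gives

$$\langle u\ell\rangle\ge\Big(\frac{\lambda\langle u\rangle}8-\frac{\lambda^2}4\Big)\sum_je_j.$$

If $\langle u\rangle>0$, choose $\lambda=\langle u\rangle/4$. Otherwise there is nothing to prove.

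For the other claims, fix $n>0$ and set $\tau=\tau_n(p)$ and $G=G_\tau(p)\ge R_n(p)$. Take $s_j=\lambda g_\tau(w_j)$ with $0<\lambda\le1$, and call the resulting field $V_\lambda$. Then $\sum_js_j\ge\lambda G/2$. Since $g_\tau(w)^3\le\tau^2w$, equation (10) gives

$$I(V_\lambda)\le\frac{\lambda^4\tau^2G}{16}=\frac{\lambda^4G^2}{16n}.$$

Hence

$$\frac{\lambda G}{16}\langle f\rangle\le\langle f\ell\rangle+\langle|V_\lambda\cdot\nabla f|\rangle,\qquad |V_\lambda\cdot\nabla u|\le\frac{\lambda^2G}4\sqrt{\frac{NH}n}. \tag{12}$$

*Claim 2.* Take $n=N$. For integers $t\ge0$, let $f_t$ be the length of $[0,u]\cap(4^{-t-1},4^{-t}]$, and put $\lambda_t=2^{-t}/48$. Then

$$\sum_tf_t=u,\qquad \sum_t2^{-t}f_t\ge\int_0^u\sqrt z\,dz=\tfrac23u^{3/2}.$$

Almost everywhere, $\nabla f_t$ equals $\nabla u$ on $\{4^{-t-1}<u\le4^{-t}\}$ and vanishes elsewhere. On that set $4^{-t}<4u$. As $H\le u$, the second part of (12) gives $\sum_t|V_{\lambda_t}\cdot\nabla f_t|\le Gu^{3/2}/48^2$. Summing the first part of (12) over $t$ yields

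$$\langle u\ell\rangle\ge\Big(\frac1{24\cdot48}-\frac1{48^2}\Big)G\langle u^{3/2}\rangle.$$

*Claim 3.* Take $n=N\varepsilon^2$ and $f=\psi(h)$, where

$$\psi(h)=h^2(3-2h),\qquad h^2\le\psi(h)\le\tfrac98h,\qquad\psi'(h)=6H. \tag{13}$$

We have $\langle f\rangle\ge1/4$ and $\langle H^{3/2}\rangle\le\langle H\rangle/2\le\varepsilon/2$. Thus (12) gives

$$\tfrac98\langle h\ell\rangle\ge\frac{\lambda G}{64}-\frac34\lambda^2G.$$

Choose $\lambda=1/96$. ∎

## 5 An estimator that adapts to the distribution

### 5.1 Rounding at the balanced scale

We first construct an accurate randomized estimator whose output law has constant overlap with a law that does not depend on the sample.

**Lemma 5 (Adaptive rounding).** *Let $n\ge1$ and $B=\lceil40000n\rceil$. There are a finite set $\mathcal Y\subset\Delta_k$ and distributions $Q_S$ on $\mathcal Y$, indexed by $S\in[k]^B$, such that every $p$ satisfies*

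$$\mathbb E_{S\sim p^B}\sum_yQ_S(y)\,d_{\rm TV}(y,p)\le CR_n(p). \tag{14}$$

*For every $p$ there is also a distribution $P$ on $\mathcal Y$ with*

$$\mathbb E_{S\sim p^B}\sum_y\min\{Q_S(y),P(y)\}\ge1/8. \tag{15}$$

Let $x$ be the empirical distribution of $S$. We define $Q_S$ as the output law of three steps.

1. **Anchor.** If $x_{(1)}>3/4$, let $a$ be the most frequent symbol. Otherwise toss a fair coin to choose $a$ as either the first most frequent symbol or symbol 1.
2. **Scale.** For integers $j\ge0$, put
$$\sigma_j=\frac{2^j}n,\qquad\kappa_j(x)=\frac1{n\sigma_j^2}\sum_{i\ne a}g_{\sigma_j}(x_i).$$
Let $J(x)$ be the least $j$ with $\kappa_j(x)\le1$. Draw $j$ uniformly from $\{J(x),J(x)+1,J(x)+2\}$ and set $\sigma=\sigma_j$.
3. **Rounding.** Put $F(t)=(t^{2/3}-1)_+$ and $z_i=F(x_i/\sigma)$. Independently for each $i\ne a$, set $Z_i=\lfloor z_i\rfloor$ with probability $\cos^2(\frac\pi2(z_i-\lfloor z_i\rfloor))$, and $Z_i=\lfloor z_i\rfloor+1$ otherwise. Output $y_i=\sigma Z_i^{3/2}$ for $i\ne a$, and give the remaining mass to $a$.

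The anchor avoids paying for a dominant atom. Coordinates with $x_i\le\sigma$ are set to zero, so they contribute no rounding noise. Appendix A proves the lemma.

### 5.2 Amplification under two budgets

**Lemma 6 (Amplification).** *Suppose distributions $Q_S$ on a finite set $\mathcal Y$, computed from $B$ samples, satisfy (15) for every $p$. For $0<\rho\le1/2$, there is a ρ-replicable procedure with budget $(CB/\rho,\,CB/\rho^2)$ that, under each $p$, returns each $y$ with probability at most $C\,\mathbb E_SQ_S(y)$.*

In particular, amplification increases the risk by only a constant factor. The procedure estimates the vector $\mathbb E_SQ_S^{1/4}$ in stages and uses its fourth power for shared rejection sampling. Fourth-moment estimates make both the errors and the expected costs geometrically summable. The proof is in Appendix B.

## 6 Proof of the main theorem

**Lower bound.** For real $L\ge2$, turn the estimator into a rule with $N=\lfloor L\rfloor$ samples by abstaining whenever it asks for more. On $\mathcal N(p)$, the abstention probability is at most $m/L$, and it is zero if $L\ge M$. Under the box prior, some $q\in\mathcal N(p)$ has risk at least $\langle h\ell\rangle$.

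With $L=2m$ we have $\langle h\rangle\ge1/2$. Claim 1 of Proposition 4 gives risk at least $cD_m(p)$.

If $\rho\le1/2$, next take $L=\min\{M,4m/\rho\}$. Then $\langle h^2\rangle\ge1-\varepsilon$ with $\varepsilon=3\rho/2$, and $N\varepsilon^2\le9n$. Claim 3 gives risk at least $cR_n(p)$.

If $\rho>1/2$, take $L=\min\{M,4m/(1-\rho)\}$ instead. Then $\langle h^{3/2}\rangle\ge\langle h^2\rangle\ge(1-\rho)/2$ and $N\le8n$. Claim 2 gives risk at least $c(1-\rho)R_n(p)$.

In either case, the larger of the two bounds proves part 1.

**Upper bound.** Suppose $\rho\le1/2$, so that $n\le M\rho^2$ and $n\le2m\rho$. Apply Lemma 5 with $c_1n$ in place of $n$, and then Lemma 6. For a small universal $c_1$, the result has budget $(m,M)$. The hypothesis $n\ge C$ ensures $c_1n\ge1$. The risk is at most $CR_n(p)$.

Suppose $\rho>1/2$. With probability $2(1-\rho)$, decided by the seed, run the $1/2$-replicable estimator just constructed with budget $(n/4,n/4)$. Otherwise return the empirical distribution of $\lfloor m/2\rfloor$ samples. Two runs agree with probability at least $1-\rho$. The sample size never exceeds $M$, and its mean is at most $(1-\rho)n/2+m/2\le m$. By (7), the risk is at most $C(1-\rho)R_n(p)+CD_m(p)$. ∎

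**Corollary 7 (Minimax complexity).** *Let $\bar m^*$ be the analogue of $m^*$ for budgets $(m,\infty)$. There is a universal $c_0>0$ such that, for all $k\ge2$, $0<\rho<1$, and $0<\alpha\le c_0(1-\rho)$,*

$$m^*=\Theta\Big(\frac k{\alpha^2}+\frac{(1-\rho)^2k^2}{\alpha^2\rho^2}\Big),\qquad \bar m^*=\Theta\Big(\frac k{\alpha^2}+\frac{(1-\rho)^3k^2}{\alpha^2\rho}\Big).$$

*The implied constants are universal.*

*Proof.* Apply part 1 of Theorem 1 at the uniform distribution and use (6). For small $c_0$, risk at most α forces $m\ge ck/\alpha^2$ and $n\ge c(1-\rho)^2k^2/\alpha^2$. By part 2 and (5), the same conditions with large constants suffice. Substitute $M=m$ and $M=\infty$ in (4). ∎

## 7 The threshold $\alpha+\rho=1$

In this section the estimator uses a fixed number $m$ of samples, is ρ-replicable, and has risk at most α everywhere. For any prior, define

$$X=\langle h^2(1-\ell)\rangle.$$

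This is the expected overlap between output and truth, counted only when the two runs agree. Since $h=h^2+H$,

$$X-\langle H\ell\rangle=\langle h^2\rangle-\langle h\ell\rangle\ge1-\rho-\alpha. \tag{16}$$

### 7.1 A sparse categorical family

Take positive integers $K,b$ with $2bK\le k$. Form $K$ blocks, each containing $b$ pairs of symbols. In block β, draw uniform indices $i_\beta,j_\beta\in[b]$ and a uniform $\phi_\beta\in[0,1]$. Give mass $\cos^2(\pi\phi_\beta/2)/K$ to pair $i_\beta$ and mass $\sin^2(\pi\phi_\beta/2)/K$ to pair $j_\beta$, adding them if the indices coincide. Finally, each pair divides its mass between its symbols in proportions $\xi$ and $1-\xi$, with its own uniform $\xi\in[1/4,3/4]$. All draws are independent.

Conditional on all $(i_\beta,j_\beta,\phi_\beta)$, this is a box prior at a distribution whose atoms are at most $1/(2K)$.

**Lemma 8 (Small replicable overlap).** *Under this prior,*

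$$X\le\frac3b+\frac{6\pi\sqrt m}K\langle H^{3/2}\rangle.$$

A fixed output has average overlap at most $2/b$ with the truth. Integration by parts in the variables $\phi_\beta$ bounds the gain from using the data. Appendix C gives the details.

### 7.2 Proof of Theorem 2

**Below the threshold.** Suppose $\alpha+\rho\le1-\delta$ and $k\ge14/\delta$. Take $b=\lceil6/\delta\rceil$ and $K=\lfloor k/(2b)\rfloor\ge\delta k/28$. Equation (16) gives $X\ge\delta$, while $\langle H^{3/2}\rangle\le\rho/2$. By Lemma 8, $\delta/2\le3\pi\rho\sqrt m/K$. Therefore $m\ge c\delta^4k^2/\rho^2$.

This proves the quantitative claim when $\alpha>c_0\delta$, and Corollary 7 proves it for smaller α. The matching $O(k^2)$ bound follows from Theorem 1 and (5).

**Above the threshold.** Let the seed choose a fixed output with probability $1-\rho$, and the empirical distribution otherwise. The risk is at most $1-\rho+2\sqrt{k/m}$, so $O(k)$ samples suffice.

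For the lower bound, let $p$ be uniform on a random set of size $s=\lfloor(1-\alpha)k/2\rfloor$. Observed symbols carry mass at most $m/s$. Given the sample, each unobserved symbol lies in the support with probability at most $s/k$. The expected overlap $1-\ell=\sum_i\min\{y_i,p_i\}$ is thus at most $m/s+s/k$. It must be at least $1-\alpha$, so $m\ge(1-\alpha)s/2$.

**Lower bound at the threshold.** Let $\alpha+\rho=1$. We may assume $m\le k^{4/3}$. Set $K=\lceil A_0\sqrt m\rceil$ for a large universal $A_0$, and $b=\lfloor k/(2K)\rfloor$. Then $K/k\to0$, and $b\ge k/(4K)$ for large $k$.

Condition on the pair masses and apply claim 2 of Proposition 4 with $u=H$. By (6), averaging gives $\langle H^{3/2}\rangle\le C\langle H\ell\rangle$. Equation (16) gives $\langle H\ell\rangle\le X$. Lemma 8 now implies $X\le3/b+CX/A_0$. For large $A_0$, we obtain

$$\langle H\ell\rangle\le X\le6/b\le24K/k. \tag{17}$$

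For large $k$, it follows that

$$\langle H\rangle\ge\langle H(1-\ell)\rangle=\langle h(1-\ell)\rangle-X\ge1-\alpha-X\ge\rho/2.$$

Apply claim 1 conditionally, again with $u=H$. Jensen's inequality and (6) give

$$\langle H\ell\rangle\ge c\rho^2\min\{1,\sqrt{K/m}\}.$$

The right side of (17) tends to zero, so the minimum equals its second term for large $k$. Comparing the two bounds gives $Km\ge c\rho^4k^2$. Since $K\le2A_0\sqrt m$, we conclude that $m\ge c\rho^{8/3}k^{4/3}$.

**Upper bound at the threshold.** Put $\eta=k/(\alpha m)$, and take $m$ large enough that $\eta\le\min\{\alpha/2,1-\alpha\}$. The seed selects one of three estimators:

- with probability $\alpha-\eta$, output the uniform distribution;
- with probability $2\eta$, run the fixed-sample $1/2$-replicable estimator of Theorem 1;
- otherwise, output the empirical distribution.

The agreement probability is at least $(\alpha-\eta)+\eta=1-\rho$.

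Let $\omega=\sum_i\min\{p_i,1/k\}$. The first estimator has loss $1-\omega$. At most $k\omega$ atoms have mass at least $1/k$, and the others have total mass at most ω. By (5), the second estimator has risk at most $C\omega(1+k/\sqrt m)$.

Since $p_i=\min\{p_i,1/k\}\max\{kp_i,1\}$, Cauchy–Schwarz gives $\sum_i\sqrt{p_i}\le\sqrt{2k\omega}$. The third estimator therefore has risk at most

$$\tfrac12\sum_i\sqrt{p_i/m}\le\sqrt{k\omega/m}\le\alpha\omega/4+\eta.$$

The total risk is at most

$$\alpha-\omega\Big[\frac\alpha4-\frac{2Ck}{\alpha m}\Big(1+\frac k{\sqrt m}\Big)\Big].$$

The bracket is nonnegative once $m\ge C_\alpha k^{4/3}$, for a sufficiently large $C_\alpha$ depending only on α. ∎

## 8 Discussion

The quadratic alphabet cost reflects the fact that $(\sum_ip_i^{1/3})^3$ has maximum $k^2$ on the simplex. An estimator need not pay this cost on more concentrated distributions. Adaptation matters for the worst case as well. The $k^{4/3}$ estimator relies on the fact that a distribution having little overlap with the uniform one is easier to estimate replicably.

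The threshold in Theorem 2 and the factors $1-\rho$ in Corollary 7 are statements about expected loss. They use the freedom to spend different amounts of error on different seeds, and we do not claim them for high-probability accuracy. We have not optimized the constants, and the rejection sampler in Lemma 6 may take time exponential in $k$.

## A Proof of the rounding lemma

The three steps in Section 5.1 make sense for every $x\in\Delta_k$. Since $\kappa_j(x)\le n/4^j$, only finitely many scales occur. The set $\mathcal Y$ of all possible outputs is therefore finite. The scaling properties of $g$ give

$$\kappa_j(x)/4\le\kappa_{j+1}(x)\le2^{-4/3}\kappa_j(x). \tag{18}$$

### A.1 Accuracy

Fix $i\ne a$ and put $t=x_i/\sigma$. If $t\le1$, then $y_i=0$. Otherwise $t^{2/3}-2\le Z_i\le t^{2/3}$, so $0\le t-Z_i^{3/2}\le3t^{1/3}$. In both cases $0\le x_i-y_i\le3g_\sigma(x_i)$. Hence $y\in\Delta_k$ and

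$$d_{\rm TV}(x,y)\le3\sum_{i\ne a}g_\sigma(x_i).$$

For either choice of anchor and every $s>0$,

$$\sum_{i\ne a}g_s(x_i)\le4G_s(x). \tag{19}$$

This is immediate if $a$ is a largest atom. Otherwise $x_{(1)}\le3/4$, so $x_{(1)}\le3\sum_{i\ge2}x_{(i)}$, and subadditivity gives $g_s(x_{(1)})\le3G_s(x)$.

If $x$ is a point mass, then $y=x$. Otherwise put $\tau=\tau_n(x)$. We claim that $G_\sigma(x)\le9G_\tau(x)$.

Suppose first that $\tau\ge1/n$. Some $\sigma_j$ lies in $[3\tau,6\tau]$, and (19) gives $\kappa_j(x)\le4(\tau/\sigma_j)^{4/3}<1$. Thus $\sigma\le24\tau$, and the claim follows from $24^{2/3}<9$.

If $\tau<1/n$, then $G_\tau(x)=n\tau^2<\tau$. All $x_{(i)}$ with $i\ge2$ are then below τ, so $G_\tau(x)=1-x_{(1)}\ge G_\sigma(x)$. This proves the claim.

Choose a partition $\{a'\}\sqcup\Lambda\sqcup\Lambda'$ that attains $R_n(p)$ in (3). Applying the upper bound of Lemma 3 to $x$ gives

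$$d_{\rm TV}(x,y)\le C\bigg[\frac1{\sqrt n}\Big(\sum_{i\in\Lambda}x_i^{1/3}\Big)^{3/2}+\sum_{i\in\Lambda'}x_i\bigg].$$

By Minkowski's inequality, the $L^3$ norm of the random variable $\sum_\Lambda x_i^{1/3}$ is at most $\sum_\Lambda p_i^{1/3}$. The same bound holds for its $L^{3/2}$ norm. Therefore $\mathbb E\,d_{\rm TV}(x,y)\le CR_n(p)$. Equation (7) and $D_B(p)\le R_n(p)$ complete the proof of (14).

### A.2 Overlap

Let $a^*$ be the largest atom of $p$ if $p_{(1)}\ge5/8$, and symbol 1 otherwise. The event $\|x-p\|_2<1/8$ fails with probability at most $64/B$. On this event, step 1 chooses $a^*$ with probability at least $1/2$. From now on, $\kappa_j$ and $J$ are computed with the fixed anchor $a^*$.

Put $\varepsilon=\sqrt{n/B}\le1/200$. We first show that

$$\mathbb E|\kappa_j(x)-\kappa_j(p)|\le\varepsilon\Big(2\kappa_j(p)+\sqrt{\kappa_j(p)}\Big). \tag{20}$$

Write $s=\sigma_j$ and $\Gamma=\sum_{i\ne a^*}g_s(p_i)$. Note that $ns\ge1$ and $Bs\ge\varepsilon^{-2}$. If $p_i>s/2$, concavity gives

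$$\mathbb E|g_s(x_i)-g_s(p_i)|\le\frac{g_s(p_i)}{p_i}\,\mathbb E|x_i-p_i|\le\sqrt2\,\varepsilon g_s(p_i).$$

If $p_i\le s/2$, then $g_s(p_i)=p_i$ and

$$0\le x_i-g_s(x_i)\le(x_i-s)_+\le\frac{(x_i-p_i)^2}{2s}.$$

Over the indices $i\ne a^*$ of this second kind, these corrections have total expectation at most $\varepsilon^2\Gamma/2$. Over the same indices, $\mathbb E|\sum_i(x_i-p_i)|\le\sqrt{\Gamma/B}$. Adding the three contributions and dividing by $ns^2$ proves (20).

Let $J=J(p)$. By (18), $\kappa_{J+1}(p)\le1/2$. If $J\ge2$, then also $2<\kappa_{J-2}(p)\le16$. Markov's inequality and (20) give

$$\Pr\{J(x)>J+1\}\le4\varepsilon,\qquad\Pr\{J(x)\le J-2\}\le36\varepsilon.$$

Outside these events, step 2 with anchor $a^*$ chooses $\sigma=\sigma_{J+1}$ with probability $1/3$.

Let $P_x$ be the law of step 3 with this fixed anchor and scale, and take $P=P_p$. As a function of $z_i$, the vector of square roots of the probabilities of $Z_i$ is a continuous curve with speed $\pi/2$ in $\ell_2$. Squared Hellinger distance is subadditive over products, and total variation is at most the $\ell_2$ distance between square roots. Hence

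$$d_{\rm TV}(P_x,P)^2\le\frac{\pi^2}4\sum_{i\ne a^*}\big(F(x_i/\sigma)-F(p_i/\sigma)\big)^2.$$

We have $|F(t)-F(v)|\le|t-v|\min\{1,v^{-1/3}\}$, since $F$ is 1-Lipschitz and $t^{2/3}$ is concave. The $i$th summand therefore has expectation at most $g_\sigma(p_i)/(B\sigma^2)$. These bounds sum to $\varepsilon^2\kappa_{J+1}(p)$, so $\mathbb E\,d_{\rm TV}(P_x,P)\le\pi\varepsilon/2$.

Outside the three exceptional events, $Q_S\ge P_x/6$. The left side of (15) is thus at least

$$\frac16\Big(1-\frac{64}B-40\varepsilon-\frac{\pi\varepsilon}2\Big)\ge\frac18.$$

This proves Lemma 5. ∎

## B Proof of the amplification lemma

Fix $p$. Write $\bar Q=\mathbb E Q_S$ and $\mu=\mathbb E Q_S^{1/4}$, with powers taken coordinatewise. Jensen's inequality gives $\mu^4\le\bar Q$. Hölder's inequality and (15) give

$$\|\mu\|_4\ge\mathbb E\sum_yQ_S(y)^{1/4}P(y)^{3/4}\ge1/8. \tag{21}$$

The centered variable $Q_S(y)^{1/4}-\mu(y)$ has fourth moment at most $\bar Q(y)+\mu(y)^4\le2\bar Q(y)$. If $\hat\mu$ averages $Q_S^{1/4}$ over $L$ independent batches, expanding the fourth power gives

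$$\mathbb E(\hat\mu(y)-\mu(y))^4\le6\bar Q(y)/L^2. \tag{22}$$

### B.1 The procedure

The seed contains an infinite sequence of independent *proposals* $(Y_i,U_i)$, uniform on $\mathcal Y\times[0,16]$. A proposal lies *under* a function $f:\mathcal Y\to[0,2]$ if $U_i<f(Y_i)^4$. The region under $f$ has area $\|f\|_4^4$. If this area is positive, the first proposal in the region exists almost surely and is uniform on it.

Choose an integer $T$ with $64/\rho\le2^T<128/\rho$. For $1\le t\le T$, set

$$\delta_t=2^{-t},\qquad L_t=\big\lceil A_14^T(2/5)^{T-t}\big\rceil,$$

where $A_1\ge1$ is a large universal constant. Geometric sums with ratios $2/5$, $4/5$, and $25/32$ give

$$\sum_tL_t\le4A_14^T,\qquad\sum_t\delta_tL_t\le10A_12^T,\qquad\sum_t\frac1{\delta_t^3L_t^2}\le\frac\rho{A_1^2}. \tag{23}$$

Stage $t$ consists of three steps.

1. Read $L_t$ new batches, and let $\mu_t$ be the average of their vectors $Q_S^{1/4}$.
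2. If $\|\min_{s\le t}\mu_s\|_4<1/16$, go to the fallback.
3. Find the first proposal under $(1+\delta_t)\mu_t$. If it is also under $(1-\delta_t)\mu_t$, accept it and return its label $Y_i$. Otherwise continue to the next stage.

The fallback is also used if no stage accepts. It reads one new batch and draws from $Q_S$ with an unused part of the seed. For the analysis, imagine that the batches for all $T$ stages are drawn in advance.

### B.2 Budget and replicability

Condition on batches that pass the norm test at stage $t$. The first proposal under $(1+\delta_t)\mu_t$ fails the acceptance test with probability

$$1-\Big(\frac{1-\delta_t}{1+\delta_t}\Big)^4\le8\delta_t.$$

Stage $t$ is therefore reached with probability at most $16\delta_t$. The first two sums in (23) give the claimed budget.

Let $i^*$ be the index of the first proposal under μ. It depends only on $p$ and the seed. To prove replicability, it suffices to show that a run returns $Y_{i^*}$ except with probability $\rho/2$.

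By (21), a failed norm test implies $\sum_t\|\mu_t-\mu\|_4^4>16^{-4}$. By (22) and (23), this has probability at most $C\rho/A_1^2$. Passing all norm tests but never accepting has probability at most $8\delta_T\le\rho/8$.

Suppose stage $t$ accepts an index other than $i^*$. Consider the first proposal under $\max\{\mu,(1+\delta_t)\mu_t\}$. Either it is under μ but not under $(1+\delta_t)\mu_t$, or it is under $(1-\delta_t)\mu_t$ but not under μ.

A label $y$ contributes to this exceptional region only if $e_y:=|\mu_t(y)-\mu(y)|$ exceeds $\delta_t\mu_t(y)$. In that case $\max\{\mu_t(y),\mu(y)\}\le2e_y/\delta_t$. The area contributed by $y$ is then at most

$$|\mu_t(y)^4-\mu(y)^4|\le32e_y^4/\delta_t^3.$$

Given the batches, the proposal is uniform on a region of area at least $8^{-4}$. By (22), the probability of such an acceptance at stage $t$ is at most $C/(\delta_t^3L_t^2)$. The last sum in (23) bounds the total by $C\rho/A_1^2$. For large $A_1$, all the exceptional probabilities add to at most $\rho/2$.

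### B.3 The output law

Condition on the batches of all stages. If the first norm test fails, no proposal is accepted. Otherwise let $t^*$ be the last stage that passes the test, and put

$$\underline\mu=\min_{t\le t^*}\mu_t,\qquad\overline\mu=\max_{t\le T}\mu_t.$$

An accepted proposal lies under $\overline\mu$, and no earlier proposal lies under $\underline\mu$. Summing a geometric series over its index shows that label $y$ is accepted with conditional probability at most

$$\overline\mu(y)^4/\|\underline\mu\|_4^4\le16^4\,\overline\mu(y)^4.$$

By (22) and (23),

$$\mathbb E\,\overline\mu(y)^4\le8\mu(y)^4+8\sum_t\mathbb E(\mu_t(y)-\mu(y))^4\le C\bar Q(y).$$

The fallback adds at most $\bar Q(y)$. This proves Lemma 6. ∎

## C Proof of the overlap lemma

Fix a seed and an output $y$. Let $z_{\beta i}$ be the minimum of $1/K$ and the mass that $y$ gives to pair $i$ of block β. Put $\bar z_\beta=b^{-1}\sum_iz_{\beta i}$. Only pairs $i_\beta$ and $j_\beta$ have positive mass in block β, so

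$$1-\ell\le W:=\sum_\beta\big(z_{\beta i_\beta}+z_{\beta j_\beta}\big),\qquad\mathbb EW=2\sum_\beta\bar z_\beta\le\frac2b.$$

Let $f=\psi(h)$, with ψ as in (13), and write $\partial_\beta$ for the derivative in $\phi_\beta$. Integration by parts gives

$$\int_0^1f\,d\phi_\beta=f|_{\phi_\beta=1}-\int_0^1\phi_\beta\,\partial_\beta f\,d\phi_\beta=f|_{\phi_\beta=0}+\int_0^1(1-\phi_\beta)\,\partial_\beta f\,d\phi_\beta.$$

At $\phi_\beta=1$ the data distribution does not depend on $i_\beta$, and at $\phi_\beta=0$ it does not depend on $j_\beta$. Multiply the first identity by $z_{\beta i_\beta}-\bar z_\beta$ and the second by $z_{\beta j_\beta}-\bar z_\beta$. After averaging over the prior, the endpoint terms vanish. Summing over blocks gives

$$\mathbb E[f(W-\mathbb EW)]=\mathbb E\sum_\beta v_\beta\,\partial_\beta f,\qquad v_\beta=(1-\phi_\beta)(z_{\beta j_\beta}-\bar z_\beta)-\phi_\beta(z_{\beta i_\beta}-\bar z_\beta).$$

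Here $|v_\beta|\le1/K$. For $0<\phi_\beta<1$, the Fisher information of $\phi_\beta$ is $\pi^2/K$ if $i_\beta\ne j_\beta$, and zero otherwise. The blocks are disjoint, so the Fisher information in direction $(v_\beta)$ is at most $\pi^2/K^2$. Equations (8) and (13) now give

$$\mathbb E[h^2(1-\ell)]\le\mathbb E[fW]\le\frac2b\cdot\frac98\,\mathbb Eh+\frac{6\pi\sqrt m}K\,\mathbb EH^{3/2}.$$

Summing over outputs and averaging over seeds proves Lemma 8. ∎
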